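\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\up}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Tight FPT Approximation for Clustering with\\ Additive Group Objectives and Center Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric $k$-clustering problems in which the points form groups, each group pays a function of its members' distances to the centers, and the total payment is minimized. The functions come from an arbitrary family $\Psi$ of nondecreasing functions of polynomial growth. They need not be convex, symmetric or homogeneous. To every such family we attach a correlation gap $\gamma(\Psi)$. We give a single randomized algorithm that achieves the factor $\gamma(\Psi)+\veps$ for every $\Psi$, in time $f(k,m,\veps)\cdot(n\Delta)^{O(1)}$. Here $m$ is the largest group size, $\Delta$ is the aspect ratio, and the number of groups is unrestricted. The algorithm also handles quotas on the centers. With quotas, we prove for every $\Psi$ that no factor below $\gamma(\Psi)$ is possible in time $g(k)\cdot n^{o(k)}$ under Gap-ETH, even for constant $m$ and $\Delta$.

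If each group pays $\varphi(\sum_p w(p)\,d(p,C)^z)$, the dependence on $m$ disappears. For convex $\varphi$ we find the threshold in closed form, and it is tight without quotas as well. For fair clustering with cascaded $(z,q)$-norms and polynomial aspect ratio, the threshold is $(1+(3^t-1)/e)^{1/t}$ with $t=\max\{z,q\}$, with or without quotas. This interpolates between $1+2/e$ for $k$-median and $3$ for socially fair $k$-median. For pairs that pay the larger of their two distances, the threshold with quotas is $1+2/\sqrt e$.
\end{abstract}

\section{Introduction}

In \emph{clustering}, a few centers are chosen to represent many points, and an objective function says how the distances of the points are traded against each other. When the points are people, the choice of objective is a question of \emph{fairness}. The $k$-median and $k$-means objectives can serve a small group badly. Abbasi \emph{et al.}~\cite{ABV} and Ghadiri \emph{et al.}~\cite{GSV} therefore proposed \emph{socially fair} clustering, which minimizes the cost of the worst-off group. Many objectives lie between the sum and the maximum. Examples are the cascaded norms of Chlamt\'a\v{c} \emph{et al.}~\cite{CMV} and, more generally, sums of convex functions of the group costs.

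Both extremes are understood in fixed parameter tractable (FPT) time with parameter $k$. Under Gap-ETH, the best factor is $1+2/e$ for $k$-median, by Cohen-Addad \emph{et al.}~\cite{CGKLL}, and $3$ for socially fair $k$-median, by Goyal and Jaiswal~\cite{GJ}. The two algorithms are each tailored to their objective. We ask which property of an objective determines its threshold, and whether one algorithm can be optimal for all objectives. We answer this for objectives that are additive over the groups, in the following model.

\begin{definition}[Admissible Family]
A family $\Psi$ of functions $\psi\colon[0,\infty)^{m}\to[0,\infty)$, possibly of different arities $m$, is \emph{admissible} if every $\psi\in\Psi$ is nondecreasing in each coordinate and there is a constant $r\ge1$ such that $\psi(\lambda x)\le\lambda^r\psi(x)$ for all $\psi\in\Psi$, all $x$ and all $\lambda\ge1$.
\end{definition}

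\begin{definition}[$\Psi$-Clustering]
The input consists of points $P$ and feasible centers $F$ in a metric space, nonempty lists $F_1,\dots,F_k\subseteq F$, and $\ell$ groups. Group $j$ has a tuple of members $P_j=(p_{j,1},\dots,p_{j,m_j})$, a weight $\omega_j>0$, and a function $\psi_j\in\Psi$ of arity $m_j$. The task is to choose $C=(c_1,\dots,c_k)\in F_1\times\dots\times F_k$ minimizing
\[
\Phi(C)\equiv\sum_{j=1}^{\ell}\Phi_j(C),\qquad \Phi_j(C)\equiv\omega_j\,\psi_j\big(d(p_{j,1},C),\dots,d(p_{j,m_j},C)\big),
\]
where $d(p,C)=\min_i d(p,c_i)$.
\end{definition}

The problem \emph{without quotas} is the case $F_1=\dots=F_k=F$. Lists also express the quotas used in fair center selection~\cite{KAM}: a class that may supply $s$ centers is listed $s$ times. An important family is
\[
\Psi_{\varphi,z}\equiv\Big\{x\mapsto\varphi\Big(\sum_{a=1}^m w_ax_a^z\Big)\ :\ m\ge1,\ w_1,\dots,w_m>0\Big\},
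\]
where $z\ge1$ and $\varphi\not\equiv0$ is an admissible function of one variable. Here each group pays $\varphi$ of its usual clustering cost.

The threshold will be expressed through random matrices. Row $a$ stands for the $a$-th member of a group, and column $i$ for the $i$-th center. For a nonnegative matrix $D$ with $m$ rows, write
\[
\psi[D]\equiv\psi\big(\min_iD_{1,i},\dots,\min_iD_{m,i}\big).
\]

\begin{definition}[Free Templates and the Gap]\label{def:gap}
A \emph{template} is a random nonnegative matrix $D$ with finite support and any number of columns. Let $L_{a,i}$ and $U_{a,i}$ be the smallest and largest values of the entry $D_{a,i}$. The template is \emph{free} if
\begin{equation}\label{eq:free}
U_{a,i}\le L_{a,i'}+L_{b,i'}+L_{b,i}\qquad\text{for all rows $a,b$ and columns $i,i'$ (not necessarily distinct).}
\end{equation}
Let $D^\perp$ be the template with independent columns, each distributed as in $D$. The \emph{gap} $\gamma(\Psi)$ is the least $\gamma\ge1$ such that
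\[
\E\,\psi[D^\perp]\le\gamma\cdot\E\,\psi[D]
\]
for every $\psi\in\Psi$ and every free template $D$ with the matching number of rows.
\end{definition}

Condition~\eqref{eq:free} says that any way of combining the possible values of the entries respects the triangle inequality. For example, take one row and $h$ columns, and let one uniformly random entry be $1$ and the others $3$. This \emph{coverage template} is free. Its minimum is always $1$, whereas with independent columns the minimum is $3$ with probability $(1-1/h)^h\to1/e$. This accounts for the constant $1+2/e$.

Throughout, $n$ is the input size and $\Delta$ is the ratio of the largest to the smallest nonzero distance. We treat $r$ and $z$ as constants. Our running times are FPT when $\Delta\le n^{O(1)}$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Psi$ be admissible and $\veps>0$. There is a randomized algorithm that finds a $(\gamma(\Psi)+\veps)$-approximate solution to $\Psi$-clustering with probability at least $1-1/n$. It runs in time $f(k,m,\veps)\cdot(n\Delta)^{O(1)}$, where $m=\max_jm_j$ and $f$ is computable. For $\Psi=\Psi_{\varphi,z}$, the same guarantee holds for groups of any size in time $f(k,\veps)\cdot(n\Delta)^{O(1)}$.
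\end{theorem}

The algorithm for the first statement uses only $r$ and values of the functions $\psi_j$. It does not need to know $\gamma(\Psi)$. With quotas, it is optimal for every family.

\begin{theorem}[FPT Hardness for Every Objective]\label{thm:hard}
Let $\Psi$ be admissible and $1\le\alpha<\gamma(\Psi)$. Under (randomized) Gap-ETH, $\Psi$-clustering has no $\alpha$-approximation algorithm with running time $g(k)\cdot n^{o(k)}$, for any function $g$. The hard instances have pairwise disjoint lists, constant group size and constant aspect ratio.
\end{theorem}

These two theorems turn the search for a tight FPT factor into an inequality about random matrices. We solve it in the following cases.

\begin{theorem}[Convex and Power Objectives]\label{thm:convex}
If $\varphi$ is admissible and convex, then
\[
\gamma(\Psi_{\varphi,z})=1+\frac{\Lambda-1}{e},\qquad\text{where }\Lambda\equiv\sup_{u>0}\frac{\varphi(3^zu)}{\varphi(u)}.
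\]
If $\varphi(u)=u^\theta$ with $0<\theta<1$, then $\gamma(\Psi_{\varphi,z})=(1+(3^z-1)/e)^\theta$. In both cases, Gap-ETH rules out every smaller factor in time $g(k)\cdot n^{o(k)}$ even without quotas and with $\Delta\le3$.
\end{theorem}

The $(z,q)$-fair clustering problem~\cite{CMV} minimizes $\big(\sum_j(\sum_{p\in P_j}w_j(p)\,d(p,C)^z)^{q/z}\big)^{1/q}$.

\begin{corollary}[Cascaded Norms]\label{cor:cascade}
Let $1\le z,q<\infty$, $t=\max\{z,q\}$ and $\Gamma=(1+(3^t-1)/e)^{1/t}$. With or without quotas, $(z,q)$-fair clustering has a randomized $(\Gamma+\veps)$-approximation in time $f(k,\veps)\cdot(n\Delta)^{O(1)}$. Under Gap-ETH, it has no $(\Gamma-\veps)$-approximation in time $g(k)\cdot n^{o(k)}$. The factor $\Delta$ can be dropped if the weights are within a polynomial factor of each other, as for $w_j=1/|P_j|$.
\end{corollary}

For $z\ne q$, the best previous FPT factor that we know of is $3+\veps$~\cite{DLP}. The value $\Gamma$ is about $1.736$, $1.986$ and $2.194$ for $t=1,2,3$. As $q\to\infty$ it tends to $3$, the threshold of~\cite{GJ} in this normalization. The case $q=\infty$ itself is not additive and lies outside our model.

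Coverage is not always the worst case, as the next result shows.

\begin{theorem}[Pairs]\label{thm:pairs}
For $\Psi=\{\max(x_1,x_2)\}$ we have $\gamma(\Psi)=1+2/\sqrt e\approx2.213$. Under Gap-ETH, this is therefore the FPT threshold for clustering pairs with quotas and polynomial aspect ratio.
\end{theorem}

\section{Related Work}

In polynomial time, Makarychev and Vakilian~\cite{MV} obtained the factor $O(\log\ell/\log\log\ell)$ for socially fair clustering with fixed $z$. Chlamt\'a\v{c} \emph{et al.}~\cite{CMV} obtained $O(k^{(z-q)/(2zq)})$ for $z\ge q$ and $O((q/\ln(1+q/z))^{1/z})$ for $z\le q$. For plain $k$-median, a recent preprint~\cite{OAI} reaches $1+2/e+\veps$ in polynomial time.

The closest works are the tight FPT results. Cohen-Addad \emph{et al.}~\cite{CGKLL} build a coreset, guess the nearest coreset point (the \emph{leader}) of each optimal center, and maximize a submodular function. We borrow their leaders, but our objectives have no submodular structure in general. Goyal and Jaiswal~\cite{GJ} search the $k$-subsets of a bi-criteria solution. Dai, Li and Peng~\cite{DLP} obtain $3+\veps$ for every monotone norm. By rounding a linear program, they also obtain the tight factor $\min\{3,1+2/(ec)\}$ for the top-$cn$ norm. Abbasi \emph{et al.}~\cite{ABB} give approximation schemes for all monotone norms in special metric spaces. To our knowledge, tight FPT factors in general metrics have so far been found one objective at a time.

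Theorems~\ref{thm:main} and~\ref{thm:hard} are modeled on the results of Raghavendra~\cite{Rag} for constraint satisfaction and of Manokaran \emph{et al.}~\cite{MNRS} for metric labeling. There, a single relaxation is optimal for a whole class of problems under the Unique Games Conjecture. The notion of a correlation gap is due to Agrawal \emph{et al.}~\cite{ADSY}.

We use several known tools. The conditioning argument of Lemma~\ref{lem:cond} is due to Barak, Raghavendra and Steurer~\cite{BRS} and Raghavendra and Tan~\cite{RT}. Our coreset combines sensitivity sampling~\cite{LS}, the peeling method of Varadarajan and Xiao~\cite{VX}, and a metric version of Monien's representative families~\cite{Mon}. Jubran \emph{et al.}~\cite{JTMF} gave related coresets for groups that pay for their nearest member. Our reduction follows the plan of Feige~\cite{Fei}, with templates in place of partition systems.

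The main new step is Lemma~\ref{lem:round}. It shows that once the groups are nearly independent in the linear program, the triangle inequality forces almost every group to look like a free template. These are exactly the templates that the reduction can realize in a metric space.

\section{Notations and Facts}

We write $[s]=\{1,\dots,s\}$, $x_+=\max\{x,0\}$, and $\gamma=\gamma(\Psi)$. The optimal cost is $\OPT$, and $\TV$ is the total variation distance. Distinct points may be at distance zero, and a group may repeat a member. We assume that each $\psi_j$ can be evaluated in polynomial time. Small relative errors in the evaluation can be absorbed into $\veps$, so we ignore them. We take $\veps\le1/2$. Constants in $O(\cdot)$ may depend on $r$ and $z$. Let $\up{x}$ be $x$ rounded up to an integer power of $1+\veps$, with $\up0=0$.

\begin{fact}\label{fact:basic}
If $A\le\lambda B$ entrywise and $\lambda\ge1$, then $\psi[A]\le\lambda^r\psi[B]$. Taking $a=b$ and $i=i'$ in~\eqref{eq:free} gives $U\le3L$ for free templates, so $\gamma\le3^r$. Applying a fixed function to each entry commutes, in distribution, with the operation $D\mapsto D^\perp$.
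\end{fact}

The algorithm produces templates that satisfy~\eqref{eq:free} only approximately. The next lemma shows that this is enough.

\begin{lemma}\label{lem:repair}
Let $D$ be a template with $L\le D\le U$ for fixed nonnegative matrices $L,U$. Suppose that $\lambda\ge1$ and $U_{a,i}\le L_{a,i'}+\lambda(L_{b,i'}+L_{b,i})$ for all $a,b,i,i'$. Then $\E\,\psi[D^\perp]\le\gamma\lambda^r\,\E\,\psi[D]$ for every $\psi\in\Psi$ of matching arity.
\end{lemma}

\begin{proof}
In the complete bipartite graph on the rows and columns, give the edge $(a,i)$ length $\lambda L_{a,i}$. Let $W_{a,i}$ be the least length of a walk from $a$ to $i$ with at least three edges, repetitions allowed. By hypothesis, such a walk $a,i_1,b_1,i_2,\dots,i_s=i$ has length at least
\[
L_{a,i_1}+\sum_{u=1}^{s-1}\big(U_{a,i_{u+1}}-L_{a,i_u}\big)\ \ge\ U_{a,i}.
\]
Hence $W\ge U$, and the template $D'=\min\{\max\{D,\lambda L\},W\}$, defined entrywise, satisfies $D\le D'\le\lambda D$.

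Every value of $D'_{a,i}$ lies between the distance from $a$ to $i$ in the graph and $W_{a,i}$. Joining shortest paths from $a$ to $i'$, from $i'$ to $b$, and from $b$ to $i$ gives a walk with at least three edges. So $D'$ is free, and
\[
\E\,\psi[D^\perp]\le\E\,\psi[D'^\perp]\le\gamma\,\E\,\psi[D']\le\gamma\lambda^r\,\E\,\psi[D].\qedhere
\]
\end{proof}

\section{FPT Approximation}

We prove Theorem~\ref{thm:main} in three parts.
\begin{enumerate}
\item We reduce the number of groups to a polylogarithmic one, and we restrict each list to centers that have comparable distances to every point.
\item We solve a linear program of Sherali--Adams type whose variables describe the distance matrices of the groups. Since there are few groups, we can afford a number of levels that depends on $k$.
\item We condition on the matrices of a few groups and draw the $k$ centers independently.
\end{enumerate}

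\subsection{Reducing the Instance}

The following two lemmas use sampling. Their proofs are in Appendices~\ref{app:coreset} and~\ref{app:large}.

\begin{lemma}[Few Groups]\label{lem:coreset}
In time $f(k,m,\veps)\cdot(n\Delta)^{O(1)}$, one can select and reweight at most $f(k,m,\veps)\cdot\ln^{m+2}(2n\Delta)$ groups so that, with probability at least $1-1/n^2$, the cost of every solution is preserved within a factor $1\pm\veps$.
\end{lemma}

\begin{lemma}[Small Groups]\label{lem:large}
In time $f(k,\veps)\cdot n^{O(1)}$, the groups of a $\Psi_{\varphi,z}$-clustering instance can be replaced by groups of size $(k/\veps)^{O(1)}$, with members in $P$ and functions in $\Psi_{\varphi,z}$. With probability at least $1-1/n^2$, the cost of every solution is preserved within a factor $1\pm O(\veps)$.
\end{lemma}

Apply Lemma~\ref{lem:coreset}. For the rest of this section, $\ell$ is the number of surviving groups and $P$ is the set of their members. For $c\in F$, let $p(c)$ be a point of $P$ nearest to $c$. Partition $F$ into \emph{cells} according to the pair $\big(p(c),\up{d(c,p(c))}\big)$. There are $O(m\ell\,\veps^{-1}\ln(2\Delta))$ cells. If $c$ and $c'$ share a cell, then for every $p\in P$,
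\begin{equation}\label{eq:narrow}
d(p,c)\le d(p,c')+d(c',p(c'))+d(p(c),c)\le(3+\veps)\,d(p,c')\le4\,d(p,c').
\end{equation}
For every $i$, we guess the cell of the $i$-th optimal center and intersect $F_i$ with it. We analyze the correct guess, which leaves $\OPT$ unchanged.

Fix any solution $C^0$ of the restricted instance, and let $M=\Phi(C^0)$. By~\eqref{eq:narrow}, $M\le4^r\OPT$. If $M=0$, every solution is optimal, again by~\eqref{eq:narrow}. Otherwise, let $\pi_j=\Phi_j(C^0)/M$. This is a probability distribution on the groups. If each entry $A_{a,i}$ of a matrix $A$ is the distance from $p_{j,a}$ to some center in $F_i$, then
\begin{equation}\label{eq:cap}
\omega_j\,\psi_j[A]\le4^rM\pi_j.
\end{equation}

\subsection{The Linear Program}

For a group $j$ and a center $c$, let $v_j(c)$ be the column vector $(\up{d(p_{j,a},c)})_{a\in[m_j]}$. Let $\Sigma_j$ be the set of matrices whose $i$-th column lies in $v_j(F_i)$ for every $i\in[k]$. By~\eqref{eq:narrow}, $|\Sigma_j|\le V^{mk}$ with $V=2+\log_{1+\veps}4$. For $T\subseteq[\ell]$, write $\Sigma_T=\prod_{j\in T}\Sigma_j$ and $\sigma_T=(\sigma_j)_{j\in T}$. Set
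\[
\eta=\frac{\veps}{2mk},\qquad t=\Big\lceil 2mk\ln V\cdot\Big(\frac{k^2}{\veps\eta^3}\Big)^4\Big\rceil .
\]

\begin{framed}
\noindent\textbf{Variables:} a probability distribution $\mu_{T,i}$ on pairs $(\sigma_T,c)\in\Sigma_T\times F_i$, for every $i\in[k]$ and every $T\subseteq[\ell]$ with $|T|\le t+1$.

\medskip\noindent\textbf{Constraints:}
\begin{enumerate}
\item On the support of $\mu_{T,i}$, the $i$-th column of $\sigma_j$ equals $v_j(c)$ for all $j\in T$.
\item For $T'\subseteq T$, the marginal of $\mu_{T,i}$ on $(\sigma_{T'},c)$ is $\mu_{T',i}$.
\item The marginal of $\mu_{T,i}$ on $\sigma_T$ is the same for all $i$. We call it $\mu_T$.
\end{enumerate}
\noindent\textbf{Minimize:} $\sum_j\omega_j\,\E_{\sigma_j\sim\mu_{\{j\}}}\psi_j[\sigma_j]$.
\end{framed}

An optimal clustering gives a feasible solution made of point masses. Therefore the optimal value satisfies $\mathit{LP}\le(1+\veps)^r\OPT$. Fix an optimal solution $\mu$.

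A \emph{seed} is a pair $(T,\tau)$ with $|T|\le t-1$ and $\mu_T(\tau)>0$. Conditioning on $\sigma_T=\tau$ defines
\begin{itemize}
\item the distribution $y_i$ of $c$ under $\mu_{T,i}$;
\item the distribution $\nu_j$ of $\sigma_j$ under $\mu_{T\cup\{j\}}$;
\item the distribution $\nu_{jj'}$ of $(\sigma_j,\sigma_{j'})$ under $\mu_{T\cup\{j,j'\}}$, where $j=j'$ is allowed.
\end{itemize}
The constraints on $\mu_{T\cup\{j,j'\},i}$ imply the following property:
\begin{equation}\label{eq:consistent}
\text{under $\nu_{jj'}$, the two $i$-th columns are distributed as $(v_j(c),v_{j'}(c))$ with $c\sim y_i$.}
\end{equation}
The value and the correlation of a seed are
\[
\val=\sum_j\omega_j\,\E_{\nu_j}\psi_j[\sigma_j],\qquad
\corr=\sum_{j,j'}\pi_j\pi_{j'}\,\TV(\nu_{jj'},\nu_j\otimes\nu_{j'}).
\]

\begin{lemma}\label{lem:cond}
There is a distribution on seeds with $\E[\val]=\mathit{LP}$ and $\E[\corr]\le\sqrt{mk\ln V/(2t)}$.
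\end{lemma}

\begin{proof}
Draw $j,j_1,\dots,j_t$ independently from $\pi$. The matrices of these groups have a joint distribution under $\mu$. Let $H_s$ be the conditional entropy of $\sigma_j$ given $\sigma_{j_1},\dots,\sigma_{j_s}$, averaged over the indices. Then $mk\ln V\ge H_0\ge\dots\ge H_t\ge0$. So for some $s\le t-1$, the conditional mutual information satisfies
\[
\E\,I(\sigma_j;\sigma_{j_{s+1}}\mid\sigma_{j_1},\dots,\sigma_{j_s})=H_s-H_{s+1}\le\frac{mk\ln V}{t}.
\]
Take $T=\{j_1,\dots,j_s\}$ and $\tau\sim\mu_T$. The inequalities of Pinsker and Jensen give the bound on $\E[\corr]$. The law of total expectation gives $\E[\val]=\mathit{LP}$.
\end{proof}

\subsection{Rounding: Low Correlation to Free Templates}

\begin{lemma}\label{lem:round}
Fix a seed, and draw $c_i\sim y_i$ independently for $i\in[k]$. Then
\[
\E\,\Phi(C)\le\gamma(1+\veps)^r\,\val+4^rM\Big((6^r+1)\,\veps+\frac{k^2\sqrt{2\,\corr}}{\eta^3}\Big).
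\]
\end{lemma}

\begin{proof}
For $p\in P$ and $i,i'\in[k]$, let $c\sim y_i$ and $c'\sim y_{i'}$ be independent, also when $i=i'$. Define the quantiles
\begin{align*}
L(p,i)&=\min\{x:\Pr[d(p,c)\le x]\ge\eta\},\\
U(p,i)&=\max\{x:\Pr[d(p,c)\ge x]\ge\eta\},\\
\delta(i,i')&=\max\{x:\Pr[d(c,c')\ge x]\ge\eta^2\}.
\end{align*}
Since $\eta\le1/2$, we have $L(p,i)\le U(p,i)$. The distance $d(p,c)$ falls outside this interval with probability less than $2\eta$. With probability at least $\eta^2$, both $d(p,c)\ge U(p,i)$ and $d(p,c')\le L(p,i')$ hold. In that case $d(c,c')\ge U(p,i)-L(p,i')$. Therefore
\begin{equation}\label{eq:upper}
U(p,i)\le L(p,i')+\delta(i,i').
\end{equation}
Call a group \emph{good} if all its members $p$ satisfy
\begin{equation}\label{eq:good}
\delta(i,i')\le(1+\veps)\big(L(p,i)+L(p,i')\big)\qquad\text{for all }i,i'\in[k].
\end{equation}

\medskip\noindent\textbf{Step 1: Most groups are good.}
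Fix $i,i'$. Let $B$ be the set of groups $j$ that have a member $p_j$ violating~\eqref{eq:good} for this pair, and let $\beta=\sum_{j\in B}\pi_j$. For $j\in B$, put
\[
A_j=\{c\in F_i:\up{d(p_j,c)}\le\up{L(p_j,i)}\},\qquad
A'_j=\{c'\in F_{i'}:\up{d(p_j,c')}\le\up{L(p_j,i')}\}.
\]
Let $X_j$ be the indicator of the event $(c,c')\in A_j\times A'_j$, and let $X=\sum_{j\in B}\pi_jX_j$. Then $\E X\ge\beta\eta^2$. If $X_j=1$, the triangle inequality through $p_j$ gives
\[
d(c,c')\le(1+\veps)\big(L(p_j,i)+L(p_j,i')\big)<\delta(i,i').
\]
So $X=0$ whenever $d(c,c')\ge\delta(i,i')$, which happens with probability at least $\eta^2$. It follows that $\operatorname{Var}X\ge\eta^2(\E X)^2\ge\beta^2\eta^6$.

On the other hand, membership in $A_j$ and in $A'_j$ is determined by $v_j(\cdot)$. By~\eqref{eq:consistent},
\begin{align*}
\operatorname{Cov}(X_j,X_{j'})&=y_i(A_j\cap A_{j'})\,y_{i'}(A'_j\cap A'_{j'})-y_i(A_j)\,y_i(A_{j'})\,y_{i'}(A'_j)\,y_{i'}(A'_{j'})\\
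&\le2\,\TV(\nu_{jj'},\nu_j\otimes\nu_{j'}).
\end{align*}
Hence $\operatorname{Var}X\le2\,\corr$, and $\beta\le\sqrt{2\,\corr}/\eta^3$. Summing over the $k^2$ pairs and using~\eqref{eq:cap}, the groups that are not good cost at most $4^rMk^2\sqrt{2\,\corr}/\eta^3$ in any solution.

\medskip\noindent\textbf{Step 2: Good groups lose little more than $\gamma$.}
Fix a good group $j$. We define a template $D$. Draw $\sigma_j\sim\nu_j$. For each $i$, draw $c_i$ from $y_i$ conditioned on $v_j(c_i)$ being the $i$-th column of $\sigma_j$. Set $D_{a,i}=d(p_{j,a},c_i)$. By~\eqref{eq:consistent}, this is well defined and each $c_i$ has distribution $y_i$. Also $D\le\sigma_j$. So, for the independent rounding $C$,
\[
\E\,\Phi_j(C)=\omega_j\,\E\,\psi_j[D^\perp]\qquad\text{and}\qquad\E\,\psi_j[D]\le\E_{\nu_j}\psi_j[\sigma_j].
\]
Obtain $\bar D$ by moving each entry $D_{a,i}$ to the nearest point of $[L(p_{j,a},i),U(p_{j,a},i)]$. By~\eqref{eq:upper} and~\eqref{eq:good}, Lemma~\ref{lem:repair} applies to $\bar D$ with $\lambda=1+\veps$. Under either $D$ or $D^\perp$, some entry is moved with probability at most $2mk\eta=\veps$. The endpoints of the intervals are actual distances, so~\eqref{eq:cap} applies to all these matrices. With $e_j=\veps\,4^rM\pi_j$, we get
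\begin{align*}
\omega_j\,\E\,\psi_j[D^\perp]&\le\omega_j\,\E\,\psi_j[\bar D^\perp]+e_j&&\text{(using \eqref{eq:cap})}\\
&\le\gamma(1+\veps)^r\,\omega_j\,\E\,\psi_j[\bar D]+e_j&&\text{(using Lemma~\ref{lem:repair})}\\
&\le\gamma(1+\veps)^r\big(\omega_j\,\E\,\psi_j[D]+e_j\big)+e_j&&\text{(using \eqref{eq:cap})}.
\end{align*}
Now sum over the good groups, use $\gamma(1+\veps)^r\le6^r$, and add the bound from Step 1.
\end{proof}

The complete procedure is as follows.

\begin{framed}
\noindent\texttt{Condition-and-Round}\\[1mm]
(1) Replace the groups by those of Lemma~\ref{lem:coreset}.\\
(2) For every choice of cells $Q_1,\dots,Q_k$ such that all $F_i\cap Q_i$ are nonempty:\\
(3) \quad Solve the linear program for the lists $F_i\cap Q_i$.\\
(4) \quad For every seed, repeat $O(\veps^{-1}\ln n)$ times:\\
(5) \qquad Draw $c_i\sim y_i$ independently for $i\in[k]$, and record $(c_1,\dots,c_k)$.\\
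(6) Return the cheapest recorded solution.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the correct choice of cells, and average Lemma~\ref{lem:round} over the seeds of Lemma~\ref{lem:cond}. By Jensen's inequality and the choice of $t$,
\[
\E\sqrt{2\,\corr}\le(2mk\ln V/t)^{1/4}\le\veps\eta^3/k^2 .
\]
So some seed satisfies
\[
\E\,\Phi(C)\le\gamma(1+\veps)^{2r}\OPT+O(\veps)\,M\le(\gamma+O(\veps))\,\OPT .
\]
By Markov's inequality, each draw costs at most $1+\veps$ times this expectation with probability at least $\veps/2$. Hence one of the draws does so with probability at least $1-1/n^2$. Returning to the original groups loses a further factor $1+O(\veps)$. We then rescale $\veps$.

The number of cell choices, the number of seeds and the size of each linear program are at most $s\cdot\ln^{s}(2n\Delta)\cdot n^{O(1)}$ for an integer $s=s(k,m,\veps)$. Since $x^s\le s!\,e^x$ for $x\ge0$, the running time is $f(k,m,\veps)\cdot(n\Delta)^{O(1)}$. For $\Psi_{\varphi,z}$, we first apply Lemma~\ref{lem:large}, after which $m$ depends only on $k$ and $\veps$.
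\end{proof}

\section{FPT Lower Bounds}

A \emph{Label Cover} instance consists of a bipartite graph $(A,B,E)$, an alphabet for each vertex, and for each edge $e=(u,v)$ a map $\pr_e$ from the labels of $u\in A$ to those of $v\in B$. A labeling satisfies $e$ if $\pr_e$ maps the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use two results of Manurangsi, in which $N$ is the input size.

\begin{theorem}[Theorem 1 and Corollary 2 of~\cite{Man}]\label{thm:man}
Assume (randomized) Gap-ETH. Let $\xi>0$ be a constant and $g$ any function.
\begin{enumerate}
\item[(a)] No algorithm with running time $g(|A|)\cdot N^{o(|A|)}$ distinguishes Label Cover instances of value $1$ from those of value less than $\xi$.
\item[(b)] No algorithm with running time $g(k)\cdot N^{o(k)}$ approximates Max $k$-Coverage within $1-1/e+\xi$, even under the promise that some $k$ sets cover the universe.
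\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\alpha<\gamma$, there are $\psi\in\Psi$ and a free $m\times h$ template $D$ with $\E\,\psi[D^\perp]>\alpha\,\E\,\psi[D]$. We may assume that the entries of $D$ are rational. Indeed, rounding up to a fine rational grid is monotone and subadditive, so it preserves~\eqref{eq:free}, and by Fact~\ref{fact:basic} it changes both expectations by a factor arbitrarily close to $1$. By continuity, we may also assume that all probabilities are dyadic. Choose $\xi>0$ with
\begin{equation}\label{eq:sep}
(1-h^2\xi)\,\E\,\psi[D^\perp]>\alpha\,\E\,\psi[D].
\end{equation}

Take a Label Cover instance of size $N$. Let $\mathbb F$ be a sufficiently large field of characteristic two and size $O(N)$. Identify each alphabet on the side $B$ with a subset of $\mathbb F$. Fix a map $R$ from $\mathbb F$ to matrices that sends the uniform distribution to the distribution of $D$.

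\medskip\noindent\textbf{Centers.} For each $u\in A$ and $i\in[h]$, create a list containing a center $(u,i,x)$ for each label $x$ of $u$. We call $i$ the \emph{role} of this center. There are $k=h|A|$ lists.

\medskip\noindent\textbf{Groups.} Consider the following experiment. Let $v\in B$ be the endpoint of a uniformly random edge. Let $e_1=(u_1,v),\dots,e_h=(u_h,v)$ be independent uniformly random edges at $v$. Let $H$ be a uniformly random polynomial over $\mathbb F$ of degree less than $h$. For each outcome, create a group with $m$ new points $p_1,\dots,p_m$, the function $\psi$, and weight equal to the probability of the outcome. The instance has size $N^{O(h)}$.

\medskip\noindent\textbf{Distances.} For the members of this group, set
\[
d\big(p_a,(u,i,x)\big)=\begin{cases}R\big(H(\pr_{e_i}(x))\big)_{a,i}&\text{if }u=u_i,\\ U_{a,i}&\text{otherwise.}\end{cases}
\]
The length between the $a$-th member of any group and any center of role $i$ lies in $[L_{a,i},U_{a,i}]$. By~\eqref{eq:free}, no three-edge path from a point to a center is shorter than the direct edge. By induction, the same holds for longer paths. So the shortest-path metric extends these lengths. Its aspect ratio is bounded in terms of $D$.

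A solution is the same as $h$ labelings $x_1,\dots,x_h$ of $A$. For a given group, put $\beta_i=\pr_{e_i}(x_i(u_i))$. Among the chosen centers of role $i$, the center $(u_i,i,x_i(u_i))$ is nearest to every member of the group. Hence the solution costs $\E\,\psi[Y]$, where the $i$-th column of $Y$ is the $i$-th column of $R(H(\beta_i))$.

\medskip\noindent\textbf{Completeness.} If the value is $1$, let every $x_i$ be the restriction to $A$ of one satisfying labeling. Then $\beta_1=\dots=\beta_h$, so $Y$ is distributed as $D$. The cost is $\E\,\psi[D]$.

\medskip\noindent\textbf{Soundness.} Suppose that the value is less than $\xi$. Fix a solution and $i\ne i'$. Label $A$ by $x_i$, and label each $v\in B$ by projecting $x_{i'}$ along a random edge at $v$. The expected fraction of satisfied edges is $\Pr[\beta_i=\beta_{i'}]$, so this probability is less than $\xi$. Thus $\beta_1,\dots,\beta_h$ are distinct with probability at least $1-h^2\xi$. Given any such choice of edges, the values $H(\beta_i)$ are independent and uniform, so $Y$ is distributed as $D^\perp$. The cost is at least $(1-h^2\xi)\,\E\,\psi[D^\perp]$.

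\medskip
By~\eqref{eq:sep}, an $\alpha$-approximation separates the two cases. Since $h$ is a constant, a running time of $g(k)\cdot n^{o(k)}$ would contradict Theorem~\ref{thm:man}(a).
\end{proof}

\section{Computing the Gap}

Let $D$ be a free template. Put $X_a=\min_iD_{a,i}$, $X_a^\perp=\min_iD^\perp_{a,i}$ and $\lambda_a=\min_iL_{a,i}$. Since $U\le3L$, both $X_a$ and $X_a^\perp$ lie in $[\lambda_a,3\lambda_a]$.

\subsection{Convex and Power Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For every $x$, independence, the union bound and the convexity of the exponential give
\begin{equation}\label{eq:tail}
\Pr[X_a^\perp>x]=\prod_i\big(1-\Pr[D_{a,i}\le x]\big)\le e^{\Pr[X_a>x]-1}\le\frac1e+\Big(1-\frac1e\Big)\Pr[X_a>x].
\end{equation}
Let $Z=3^z$ and $u=\sum_aw_a\lambda_a^z$. The variables $G=\sum_aw_aX_a^z$ and $G^\perp=\sum_aw_a(X_a^\perp)^z$ lie in $[u,Zu]$. We may assume $u>0$. Define $s,s^\perp\in[0,1]$ by
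\[
\bar u\equiv\E\,G=u+(Z-1)us,\qquad\E\,G^\perp=u+(Z-1)us^\perp .
\]
Integrate~\eqref{eq:tail} against $w_a\,d(x^z)$ over $[\lambda_a,3\lambda_a]$ and sum over $a$. This gives $s^\perp\le(1+(e-1)s)/e$.

\medskip\noindent\textbf{Upper bound for convex $\varphi$.} Let $S=\varphi(Zu)-\varphi(u)$. To the right of $Zu$, the slope of $\varphi$ is at least $S/((Z-1)u)$. Hence $\varphi(Z\bar u)\ge\varphi(Zu)+ZsS$. Since $Z\ge e-1$,
\begin{align*}
\E\,\varphi(G^\perp)\le\varphi(u)+s^\perp S
&\le\Big(1-\frac1e\Big)\varphi(u)+\frac{\varphi(Zu)+(e-1)sS}{e}\\
&\le\Big(1-\frac1e\Big)\varphi(\bar u)+\frac{\varphi(Z\bar u)}{e}
\le\Big(1+\frac{\Lambda-1}{e}\Big)\,\E\,\varphi(G).
\end{align*}
The last step uses the definition of $\Lambda$ and Jensen's inequality.

\medskip\noindent\textbf{Upper bound for $\varphi(u)=u^\theta$.} By concavity, $\E(G^\perp)^\theta\le u^\theta(1+(Z-1)s^\perp)^\theta$. By concavity and the AM--GM inequality, $\E\,G^\theta\ge u^\theta(1-s+sZ^\theta)\ge u^\theta Z^{s\theta}$. So it suffices to show
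\[
e+(Z-1)\big(1+(e-1)s\big)\le(e+Z-1)\,Z^s .
\]
As $Z^s\ge1+s\ln Z$, this follows from $(e+Z-1)\ln Z-(e-1)(Z-1)\ge0$. The left side vanishes at $Z=1$. Using $\ln Z\ge1-1/Z$, its derivative is at least $3-e+(e-2)/Z>0$.

\medskip\noindent\textbf{Matching templates.} For convex $\varphi$, use the coverage template with $w_1=u$. As $h\to\infty$, the ratio tends to $1+(\varphi(Zu)/\varphi(u)-1)/e$, and we take the supremum over $u$. For $u^\theta$, stack $m$ independent copies of the coverage template, with $w_a=1/m$. The result is free, and the rows of $D^\perp$ are independent. By the law of large numbers, the ratio tends to $(1+(Z-1)/e)^\theta$ as $m,h\to\infty$.

\medskip\noindent\textbf{Hardness without quotas.} We use the standard metric of a coverage instance from Theorem~\ref{thm:man}(b). Elements are points and sets are centers. An element is at distance $1$ from the sets that contain it and at distance $3$ from the others. All remaining distances are $2$. Let $x$ be the fraction of elements that a solution leaves uncovered.

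For convex $\varphi$, make each element a group with $w_1=u$ and $\omega_j=1$. The approximation factor of the solution is then $1+x(\varphi(Zu)/\varphi(u)-1)$. For $u^\theta$, put all elements into one group with equal weights. The factor is then $(1+(Z-1)x)^\theta$. In both cases, with a suitable $u$ in the first, a factor below $\gamma$ keeps $x$ below a constant smaller than $1/e$. This contradicts Theorem~\ref{thm:man}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cascade}]
Apply Theorems~\ref{thm:main} and~\ref{thm:convex} with $\varphi(u)=u^{q/z}$, and take $q$-th roots. For $q\ge z$ we have $\Lambda=3^q$.

Now suppose that the weights are polynomially related, and scale the smallest to $1$. The objective is a norm of the vector $x$ of distances of the group members. It lies between $\|x\|_\infty$ and $K\|x\|_\infty$ for some $K=n^{O(1)}$. Guess the largest distance $R$ in an optimal solution. If $R=0$, replace every nonzero distance by $1$. Otherwise, round all distances up to multiples of $\veps R/K$ and truncate them at $10KR$. This gives a metric of aspect ratio at most $10K^2/\veps$, whose optimum is at most $(1+\veps)\OPT\le2KR$. A $4$-approximate solution uses no truncated distance, so its original cost is at most its new cost.
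\end{proof}

\subsection{Pairs}

We need the following inequality, which is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
Consider finitely many independent trials and two targets. Trial $i$ hits the first target with probability $a_i$ and the second with probability $b_i$, with any dependence inside the trial. If $\sum_ia_i\ge1$ and $\sum_ib_i\ge1$, then some target is never hit with probability at most $e^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\lambda=\max\{\lambda_1,\lambda_2\}$. Both $\psi[D]$ and $\psi[D^\perp]$ lie in $[\lambda,3\lambda]$. Fix $x$, and let $s=\Pr[\psi[D]>x]$. View the columns of $D^\perp$ as trials, where column $i$ hits target $a$ if $D^\perp_{a,i}\le x$. By the union bound for $D$, the hitting probabilities of each target sum to at least $1-s$. Add a trial that hits both targets with probability $s$ and neither otherwise. Lemma~\ref{lem:two} gives $(1-s)\Pr[\psi[D^\perp]>x]\le e^{-1/2}$, and hence $\Pr[\psi[D^\perp]>x]\le e^{-1/2}+s$. Integrating over $x\in[\lambda,3\lambda]$,
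\[
\E\,\psi[D^\perp]\le\E\,\psi[D]+\frac{2\lambda}{\sqrt e}\le\Big(1+\frac2{\sqrt e}\Big)\E\,\psi[D].
\]

For the lower bound, take two rows and columns $0,1,\dots,h$. A uniformly random row gets a $1$ in column $0$. The other row gets a $1$ in a uniformly random column of $[h]$. All other entries are $3$. This template is free, and $\psi[D]=1$. In $D^\perp$, column $0$ still serves exactly one row. The other row contains no $1$ with probability $(1-\frac1{2h})^h$, which tends to $e^{-1/2}$. So $\E\,\psi[D^\perp]\to1+2/\sqrt e$.
\end{proof}

\section{Conclusion}

For additive group objectives of polynomial growth, with center quotas and polynomial aspect ratio, the gap $\gamma(\Psi)$ is the FPT approximation threshold under Gap-ETH. The parameters are $k$ and the group size in general, and $k$ alone for the families $\Psi_{\varphi,z}$. For convex and power functions of the group costs, the threshold is the same without quotas.

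We do not know the threshold without quotas for general $\Psi$, or even for pairs. There, a solution may skip one list of our construction and use another twice. It is also open whether the dependence on $\Delta$ can always be removed, and how far the very large function $f$ can be reduced.

\appendix

\section{Few Groups (Proof of Lemma~\ref{lem:coreset})}\label{app:coreset}

In this proof we pad every group to $m$ members, letting its function ignore the extra coordinates. Let $d_0$ be the smallest nonzero distance, and let $\mathcal S=\{0\}\cup\{2^sd_0:0\le s\le\log_2\Delta,\ s\in\mathbb Z\}$. Fix $x\in\mathcal S^m$, and put $h_j=\omega_j\psi_j(x)$. Say that group $j$ is \emph{$x$-far} from $C$ if $d(p_{j,a},C)\ge x_a$ for all $a$.

\medskip\noindent\textbf{Representatives.} For a nonempty set $J$ of groups, define $\mathrm{Rep}(J)$ by the following recursion. Select a group $j^*\in J$ with the largest $h_{j^*}$. For each $a\in[m]$, recurse on
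\[
J_a=\{j\in J:d(p_{j,a},p_{j^*,a})\ge2x_a/3\}
\]
if this set is nonempty. The root has depth $0$, and no further calls are made at depth $km$. The set $\mathrm{Rep}(J)$ consists of all selected groups, so it has at most $(m+1)^{km}$ elements.

We claim that if $j\in J$ is $x$-far from a solution $C$, then some $j'\in\mathrm{Rep}(J)$ with $h_{j'}\ge h_j$ is $(x/3)$-far from $C$. We follow a branch whose sets contain $j$. Every group $j^*$ selected on this branch has $h_{j^*}\ge h_j$. If $j^*$ is not $(x/3)$-far, then $d(p_{j^*,a},c_i)<x_a/3$ for some pair $(a,i)$. By the triangle inequality, $j\in J_a$, and we move to $J_a$. The $a$-th member of every group in $J_a$ is at distance more than $x_a/3$ from $c_i$, so the pair $(a,i)$ never occurs again. There are $km$ pairs and $km+1$ levels. This proves the claim.

\medskip\noindent\textbf{Peeling.} Starting from all groups, repeatedly remove the representatives of the remaining set. Let $\lambda_x(j)\ge1$ be the round in which $j$ is removed. Then
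\[
\sum_j\frac1{\lambda_x(j)}\le(m+1)^{km}(1+\ln n).
\]
Fix a solution $C$ and a group $j$. Let $x$ be its vector of distances to $C$, rounded down to $\mathcal S^m$. Then $j$ is $x$-far from $C$, and $\Phi_j(C)\le2^rh_j$. By the claim, each of the first $\lambda_x(j)$ rounds removes a group of cost at least $3^{-r}h_j$. Therefore
\[
\Phi_j(C)\le\kappa_j\,\Phi(C),\qquad\text{where }\kappa_j\equiv6^r\sum_{x\in\mathcal S^m}\frac1{\lambda_x(j)} .
\]
The numbers $\kappa_j$ do not depend on $C$ and can be computed in the stated time. Their sum $K$ is at most $6^r|\mathcal S|^m(m+1)^{km}(1+\ln n)$.

\medskip\noindent\textbf{Sampling.} Draw $N=O(Kk\,\veps^{-2}\ln n)$ groups independently, choosing $j$ with probability $\kappa_j/K$ and giving it weight $\omega_jK/(N\kappa_j)$. For a fixed $C$, the new cost has expectation $\Phi(C)$ and is a sum of independent terms in $[0,K\Phi(C)/N]$. By the Chernoff bound, it lies outside $(1\pm\veps)\Phi(C)$ with probability at most $2e^{-\veps^2N/(3K)}$. A union bound over the at most $n^k$ solutions completes the proof.\qed

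\section{Small Groups (Proof of Lemma~\ref{lem:large})}\label{app:large}

Let $\rho$ be a growth exponent of $\varphi$. Fix a group, and write $\cost(C)=\sum_pw(p)\,d(p,C)^z$ for the sum over its members. Compute a set $A\subseteq F$ of at most $k$ centers such that $\cost(A)\le\alpha\,\cost(C)$ for every $C\subseteq F$ of at most $k$ centers, where $\alpha=3^z+1$. The algorithm of~\cite[Theorem 1]{GJ}, applied to this one group, does so in time $k^{O(k)}n^{O(1)}$. Repeating it makes the failure probability at most $n^{-4}$.

Let $p$ be a member, let $c\in A$ be its nearest center, and let $W_c$ be the total weight of the members assigned to $c$. The triangle inequality gives
\[
d(p,C)^z\le2^z\big(d(p,c)^z+d(c,C)^z\big),\qquad W_c\,d(c,C)^z\le2^z\big(\cost(A)+\cost(C)\big).
\]
Thus $w(p)\,d(p,C)^z\le\kappa(p)\,\cost(C)$ for every solution $C$, where
\[
\kappa(p)=2^z\alpha\,\frac{w(p)\,d(p,A)^z}{\cost(A)}+4^z(1+\alpha)\,\frac{w(p)}{W_c}.
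\]
The first term is read as $0$ if $\cost(A)=0$. The sum $K=\sum_p\kappa(p)$ satisfies $1\le K=O(k)$.

Draw $m=\lceil K^{\rho+1}/\veps^3\rceil$ members independently, choosing $p$ with probability $\kappa(p)/K$ and giving it weight $w(p)K/(m\kappa(p))$. Let $Y$ be the clustering cost of this sample for a fixed solution $C$. Then $\E Y=\cost(C)$, $0\le Y\le K\cost(C)$ and $\operatorname{Var}Y\le K\cost(C)^2/m$. By Chebyshev's inequality, $Y$ lies outside $(1\pm\veps)\cost(C)$ with probability at most $\veps/K^\rho$. Moreover, $\varphi(Y)\le K^\rho\varphi(\cost(C))$ always holds. Hence
\[
\E\,\varphi(Y)=(1\pm O(\veps))\,\varphi(\cost(C)).
\]
Replace the group by $N=O(K^\rho k\,\veps^{-2}\ln n)$ independent samples of this kind, each forming a group of weight $\omega_j/N$. The Chernoff bound and a union bound over all original groups and all solutions complete the proof.\qed

\section{Two Targets (Proof of Lemma~\ref{lem:two})}\label{app:two}

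Let $A=\prod_i(1-a_i)$ and $B=\prod_i(1-b_i)$. Both are at most $1/e$. Let $Q$ be the probability that some target is never hit. If some $a_i$ or $b_i$ equals $1$, then $Q\le1/e$. Otherwise, put $u_i=a_i/(1-a_i)$ and $v_i=b_i/(1-b_i)$, and let $u$ and $v$ be the Euclidean norms of these two sequences. Trial $i$ misses both targets with probability at least
\[
(1-a_i-b_i)_+=(1-a_i)(1-b_i)(1-u_iv_i)_+ .
\]
By the Cauchy--Schwarz inequality, $\prod_i(1-u_iv_i)_+\ge(1-\sum_iu_iv_i)_+\ge(1-uv)_+$. Inclusion--exclusion now gives
\begin{equation}\label{eq:Q}
Q\le A+B-AB\,(1-uv)_+ .
\end{equation}

Let $\chi(s)=\ln(1+s)-s/(1+s)$, so that $1-a_i=e^{-a_i-\chi(u_i)}$. The function $s\mapsto\chi(\sqrt s)$ vanishes at $0$ and has the decreasing derivative $1/(2(1+\sqrt s)^2)$. It is therefore subadditive, and $\sum_i\chi(u_i)\ge\chi(u)$. With $x=1/(1+u)$, we obtain $A\le e^{-1-\chi(u)}=xe^{-x}$. In the same way, $B\le ye^{-y}$ with $y=1/(1+v)$.

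The right side of~\eqref{eq:Q} is nondecreasing in $A,B\in[0,1]$, and $xy(1-uv)=x+y-1$. Let $s=(x+y)/2\in(0,1]$. Since $xe^{-x}$ is concave on $[0,1]$,
\[
Q\le xe^{-x}+ye^{-y}-(x+y-1)_+\,e^{-x-y}\le2se^{-s}-(2s-1)_+\,e^{-2s}.
\]
On $(0,1/2]$, the last expression increases to $e^{-1/2}$. On $[1/2,1]$, its derivative is $2(1-s)e^{-s}(1-2e^{-s})$, which is first negative and then nonnegative. So its maximum there is at an endpoint. The value at $s=1$ is $2/e-1/e^2<0.601<e^{-1/2}$. Hence $Q\le e^{-1/2}$.\qed

\end{document}
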